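# A Sharp Worst-Case Learning-Rate Threshold for Advantage Estimation: From Brownian Motors to LLM Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized advantage estimation (KAE) estimates the value of a prompt by smoothing the rewards it received earlier in training. Gong et al. (2026) show that, for a fixed prompt set and a $1/i$ learning rate, the resulting policy gradient is asymptotically as accurate as that of an oracle who knows the values. We determine how far this oracle property extends to a constant learning rate $\eta$ and a growing number $m$ of prompts, drawn in i.i.d. minibatches of size $B$ with a fixed number of completions per prompt.

We keep their boundedness, smoothness and uncorrelatedness conditions and a local form of their Polyak–Łojasiewicz condition, and study time-averaged errors over long runs as $\eta\to0$. Among bounded, stable leave-one-out baselines, the oracle property is uniformly attainable if and only if $\eta/B=o(m^{-2/3})$, and KAE attains it throughout this range. Beyond it, every such baseline loses a constant factor to the oracle on some problem, in both gradient error and suboptimality gap. This holds even if the baseline knows the policy family and stores every completion. For baselines that see only prompts and rewards, the minimax squared value error has order $\min\{1,m^{2/3}\eta/B\}$. A Lipschitz Hessian moves the threshold to $m^{-1/2}$. The hard problems have three parameters and continuous completions, and they convert gradient noise into steady motion along the set of optimal policies.

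## 1 Introduction

Policy gradient methods for large language model (LLM) reasoning subtract a baseline from each reward. The usual target for this baseline is the value of the prompt under the current policy. When only a few completions are affordable, an accurate estimate has to draw on earlier iterations, and hence on earlier policies.

Gong et al. (2026) do this by kernel smoothing over the iteration index, and establish an oracle property for the resulting method, KAE. Their analysis fixes the prompt set and lets the learning rate decay like $1/i$, so the policy eventually barely moves between two visits to a prompt. Their experiments use a constant learning rate and thousands of prompts. We ask how large these two quantities can be before the oracle property fails, and whether a better estimator would tolerate more.

Write $\tau=\eta/B$. A prompt returns about once every $m/B$ iterations, which we call an epoch. Adding up step lengths, as the existing proof does, bounds the displacement per epoch by $O(m\tau)$ and suggests the condition $\tau\ll m^{-1}$. Treating the converged iterates as a random walk gives a displacement of $\sqrt m\,\tau$ and suggests $\tau\ll m^{-1/2}$.

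Under the smoothness assumed by Gong et al., the worst-case threshold is $m^{-2/3}$. After the average reward has converged, gradient noise can still drive the parameter in a fixed direction, by $m\tau^{3/2}$ per epoch. Individual prompts then keep gaining and losing value while their average stays still. Theorem 1 shows that this is the largest possible order of drift.

We derive the consequences for value estimation (Theorem 2 and Corollary 1), gradient estimation (Theorem 3 and Corollary 2) and policy optimization (Theorem 4). Below the threshold, kernel smoothing suffices. Above it, value networks trained on past data and importance-weighted replay fail too. All results concern i.i.d. minibatches, a fixed group size, a small learning rate, the baselines of Section 2, and the problem classes and horizons of Section 4. The lower bounds are minimax, so the hard problem may depend on the baseline and on $(m,B,\eta)$ and the horizon.

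### 1.1 Related Work

**Baselines for LLM reasoning.** Leave-one-out group means go back to Kool et al. (2019), and Zhou et al. (2026) prove their oracle property as the group size grows. Other baselines share rewards across prompts (Hu et al., 2025; Zeng et al., 2025) or across iterations (Xu and Ding, 2025; Gong et al., 2026). Zhu et al. (2026) track prompt difficulty with a Kalman filter under a postulated random walk. Here the motion of the values is generated by training and depends on the baseline itself. Gong et al. (2026) is the closest work, and we use their estimator and their decomposition of the gradient error.

**Tracking and noise-induced drift.** Tight error bounds are known for particular two-timescale recursions (Kaledin et al., 2020; Lamouri et al., 2026), whereas our lower bounds range over estimators. Blanc et al. (2020) identified a drift of order $\eta^2$ per step for stochastic gradient descent near a manifold of minimizers. Li et al. (2022) derived its limit for a fixed $C^3$ loss. Damian et al. (2021) observed that such a drift can cycle, and Li et al. proved this for a "$k$-phase motor". The mechanism is that of a Brownian motor (Reimann, 2002).

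We borrow the motor idea and the use of a Lyapunov equation to isolate the slow coordinate. We add matching finite-time bounds that are uniform over objectives, including the faster order $\eta^{3/2}$ when only the gradient is Lipschitz. We also realize the motor as a policy gradient problem in which no admissible baseline can stop it. Our information argument follows Russo and Zou (2016) and Xu and Raginsky (2017).

## 2 Preliminaries: Baselines under a Constant Learning Rate

A *problem* consists of a set $\mathcal X$ of $m$ prompts, a policy family $\pi_\theta(\cdot\mid x)$ with Euclidean parameter $\theta$, a verifier $r$, and an initial point $\theta_0$. A completion $Y\sim\pi_\theta(\cdot\mid x)$ has reward $Z=r(x,Y)$ and score $S=\nabla_\theta\log\pi_\theta(Y\mid x)$. Completions may be discrete or continuous. Put
$$V_\theta(x)=\mathbb E(Z\mid x),\qquad J(\theta)=\frac1m\sum_xV_\theta(x),\qquad \Delta(\theta)=\sup J-J(\theta).$$
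We require the usual identities $\mathbb E(S\mid x)=0$ and $m^{-1}\sum_x\mathbb E(ZS\mid x)=\nabla J(\theta)$.

Iteration $i$ draws $B$ prompts and a group of $G$ independent completions for each. Index the $BG$ samples by $a$. The update is
$$\theta_{i+1}=\theta_i+\eta\widehat g_i,\qquad \widehat g_i=\frac1{BG}\sum_a(Z_{i,a}-\widehat V_{i,a})S_{i,a}.$$

Fix a constant $L\ge1$. A possibly randomized baseline rule is **admissible** if it has two properties.

1. *Leave-one-out.* The baseline $\widehat V_{i,a}\in[0,1]$ is computed from the policy family, $\theta_0$, all earlier data, the current prompts, and the current completions and rewards other than sample $a$.
2. *Stability.* Replacing the completions and rewards of one current group changes the baselines of the other groups by at most $LG$ in total absolute value.

Stability is automatic if the rule does not use current samples from other groups. It also holds for the leave-one-out batch mean. Memory and computation are unrestricted. An admissible rule is **reward-only** if it uses only prompts, rewards and their indices.

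KAE is the reward-only rule
$$\widehat V_{i,a}=\frac{\sum K((i-j)/w)\,Z_{j,a'}}{\sum K((i-j)/w)}.$$
Both sums run over $(j,a')\ne(i,a)$ with $j\le i$ and $X_{j,a'}=X_{i,a}$, and $0/0$ is read as $1/2$. The kernel $K\ge0$ is supported on $[0,1]$, is Lipschitz there, and integrates to one. This is the Nadaraya–Watson form that Gong et al. implement, with the window $w$ in place of their $ih$.

Write $V_{i,a}=V_{\theta_i}(X_{i,a})$ and $T=nBG$. Over iterations $0\le i<n$, we measure
$$R_{\rm val}=\frac1T\sum_{i,a}\mathbb E(\widehat V_{i,a}-V_{i,a})^2,\quad R_{\rm grad}=\frac1n\sum_i\mathbb E\|\widehat g_i-\nabla J(\theta_i)\|^2,\quad R_{\rm pol}=\frac1n\sum_i\mathbb E\Delta(\theta_i).$$
The oracle gradient $\widehat g_i^*$ uses the baseline $V_{i,a}$. Let $R^*_{\rm grad}$ be its error at the same iterates. Let $R^*_{\rm pol}$ be the gap of a separate run that uses the oracle baseline throughout.

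## 3 A Brownian Motor for Policy Gradient

We first describe the idea. Let $\theta=(u,v)\in\mathbb R\times\mathbb R^2$, and let $J$ be maximized on the line $v=0$. One coordinate of the completion has no effect on the reward, but its score injects noise into $v_1$. No baseline can remove this noise, since none can predict the reward of the sample it leaves out. The curvature of $J$ in $v$ varies with $u$ at a length scale $\ell$, in such a way that fluctuations in $v$ push $u$ forward at every phase.

**The objective.** Define
$$\alpha_1=4+2\sin\phi+\tfrac14\sin2\phi,\qquad \alpha_2=2+\sin\phi,\qquad \alpha_3=2+\cos\phi,$$
$$A_0(\phi)=\begin{pmatrix}\alpha_1&\sqrt{\alpha_3(\alpha_1\alpha_2-1)}\\ \sqrt{\alpha_3(\alpha_1\alpha_2-1)}&\alpha_2\alpha_3\end{pmatrix},\qquad A=20A_0.$$
Direct calculation gives
$$\det A_0=\alpha_3,\qquad (A_0^{-1})_{11}=\alpha_2,\qquad \alpha_3\alpha_2'-\alpha_1'=\tfrac12.\tag{1}$$
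The last identity gives the push its constant sign. Also $\operatorname{tr}A_0<16$ and $\operatorname{tr}A_0/\det A_0<10$, so $A\succeq2I_2$.

For $z\in\mathbb R^2$ and $0<\ell\le1$, put
$$Q=z^\top(A(\phi)-I_2)z,\qquad F(\phi,z)=\tfrac12\|z\|^2+\tfrac12(1-e^{-Q}),\qquad H(\theta)=\ell^2F(\theta/\ell).$$
Fix a smooth nondecreasing $\chi\le1/8$ that equals the identity on $[0,1/12]$ and is constant on $[1/8,\infty)$. Set $J=1/2-\chi(H)$ and $\theta_0=0$.

**The values.** Form $2\lfloor m/4\rfloor$ disjoint pairs of prompts. For half of the pairs, divide $\mathbb R$ into the cells $[k,k+1)$, $k\in\mathbb Z$. For the other half, shift these cells by $1/2$. Attach a sign to each combination of pair and cell, and call this collection $\omega$. For a pair $(x,x')$, let $\omega_x$ be the resulting step function and set $\omega_{x'}=-\omega_x$. Unpaired prompts have $\omega_x=0$.

Let $\Xi,\Xi_1,\Xi_2,\Xi_3$ be independent standard Laplace variables with distribution function $\Lambda$. For $0<\delta\le1/8$ and $W>0$, define
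$$f_x(t)=\mathbb E\,\omega_x(t+\Xi/8),\qquad V_\theta(x)=J(\theta)+\delta f_x(u/W).\tag{2}$$
These values lie in $[1/4,5/8]$ and average to $J$. We realize them in two ways, both with deterministic binary verifiers.

**Problem I (signs in the verifier, $W=1$).** The completion has coordinates
$$Y_1=v_1+\Xi_1,\qquad Y_2=\Lambda^{-1}(2J(\theta)-\tfrac12)+\Xi_2,\qquad Y_3=u+\Xi_3/8,$$
and an independent uniform label $Y_4\in\{1,\dots,N_0\}$. For a permutation $\varsigma$ of the labels, the reward is
$$Z=\mathbf 1\{\varsigma(Y_4)\le N_0q\},\qquad q=\tfrac14+\tfrac12\mathbf 1\{Y_2>0\}+\delta\omega_x(Y_3).$$
Here $\delta$ is rational and $N_0$ makes every $N_0q$ an integer. The policy family does not depend on $\omega$ or $\varsigma$.

**Problem II (signs in the policy, $W=\delta$).** The completion is $Y_1=v_1+\Xi_1$, $Y_2=\Lambda^{-1}(V_\theta(x))+\Xi_2$, and the reward is $Z=\mathbf 1\{Y_2>0\}$.

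## 4 Theoretical Results

**Summary.** We first find the largest distance that the iterates can drift in an epoch. We then show that values can be tracked exactly when this distance vanishes. The same condition decides the oracle property of the gradient, and its failure is visible in the learned policies.

**Assumption 1 (Sampling).** Each minibatch is a uniform sample without replacement from $\mathcal X$, independent of the past.

**Assumption 2 (Boundedness).** $Z\in[0,1]$ and $\|S\|\le L$ almost surely.

**Assumption 3 (Smoothness).** Each $V_\theta(x)$, and $\nabla J(\theta)$, is $L$-Lipschitz in $\theta$.

**Assumption 4 (Uncorrelatedness).** $\operatorname{Cov}(Z,\|S\|^2\mid x)=0$ for every $x$ and $\theta$.

**Assumption 5 (Local Polyak–Łojasiewicz condition).** $\Delta(\theta_0)\le1/L$, and $\|\nabla J(\theta)\|^2\ge\Delta(\theta)/L$ whenever $\Delta(\theta)\le2/L$.

Assumptions 1–4 are those of Gong et al. Their Polyak–Łojasiewicz inequality has to be restricted to a subset of the parameter space. Indeed, $\|\nabla J\|^2\le2L(J-\inf J)$, so a bounded smooth $J$ that satisfies it everywhere is constant.

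Let $\mathcal P_\infty$ be the class of problems satisfying Assumptions 2–5. For $1\le\rho<\infty$, let $\mathcal P_\rho$ be the subclass in which $\nabla^2J$ is $L\rho$-Lipschitz. Define
$$\bar\rho=\min\{\rho,\tau^{-1/2}\},\qquad D=m\tau^2\bar\rho,\qquad \mathcal E=\max\{D^{2/3},\,m^{1/2}\tau\}.$$
KAE always uses the window $w=\lceil m/(B\mathcal E)\rceil$.

**Standing conditions.** Every result below assumes Assumption 1 and
$$\eta\le\eta_0,\qquad \tau^{-3}\le n\le e^{c_0/\tau}.\tag{3}$$
Every lower bound also assumes $L\ge L_0$ and $m\ge m_0$. Here $L_0$ is an absolute constant. The positive constants $c,C,c_0,\eta_0,m_0$ depend only on $L$, $G$ and $K$, and $c,C$ may change between occurrences. The upper limit on $n$ keeps the run in the region of Assumption 5 with high probability.

**Theorem 1 (Speed of the iterates).**

*(a) For every problem in $\mathcal P_\rho$, every admissible rule and $\tau^{-2}\le i<i+t\le n$,*
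$$\mathbb E\|\theta_{i+t}-\theta_i\|^2\le C\{t\eta\tau+(t\eta\tau\bar\rho)^2\}.$$
*If $\Delta(\theta_0)=0$, this holds from $i=0$.*

*(b) There is a problem in $\mathcal P_\rho$ on which every admissible rule satisfies, for $0\le i<i+t\le n$,*
$$\mathbb P\big(\|\theta_{i+t}-\theta_i\|<c\,t\eta\tau\bar\rho\big)\le C(t\eta\tau\bar\rho^{\,2})^{-2}.$$

Thus the largest sustained speed has order $\eta\tau\bar\rho$ per iteration, or $D$ per epoch.

**Theorem 2 (MSE of value estimators).**

*(a) KAE satisfies $\sup_{\mathcal P_\rho}R_{\rm val}\le C\mathcal E$.*

*(b) Every admissible rule satisfies $\sup_{\mathcal P_\rho}R_{\rm val}\ge c\min\{1,D\}$.*

*(c) Every reward-only rule satisfies $\sup_{\mathcal P_\infty}R_{\rm val}\ge c\min\{1,m^{2/3}\tau\}$.*

When $\rho=\infty$ we have $\mathcal E=m^{2/3}\tau$. Since $R_{\rm val}\le1$, parts (a) and (c) match.

**Corollary 1 (Minimax rate).** *Among reward-only rules, the minimax value error over $\mathcal P_\infty$ has order $\min\{1,m^{2/3}\eta/B\}$, and KAE attains it.*

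A regression lower bound would not give this result. The curve being estimated must be produced by gradient ascent near its optimum, and the estimator helps to produce it.

We turn to the gradient, whose natural error scale is $1/B$.

**Theorem 3 (MSE of gradient estimators).**

*(a) On every problem in $\mathcal P_\rho$, KAE satisfies $0\le B(R_{\rm grad}-R^*_{\rm grad})\le C\mathcal E$.*

*(b) For each $d>0$ there are $c_d,\eta_d>0$, depending only on $d,L,G$, with the following property. If $D\ge d$ and $\eta\le\eta_d$, then every admissible rule has a problem in $\mathcal P_\rho$ on which*
$$B(R_{\rm grad}-R^*_{\rm grad})\ge c_d\qquad\text{and}\qquad R_{\rm grad}\ge(1+c_d)R^*_{\rm grad}.$$

**Corollary 2 (Threshold for the oracle property).** *Fix $G$ and $L\ge L_0$. Let $(m,B,\eta,n,\rho)$ vary subject to (3), with $\eta\to0$. The following are equivalent:*

1. *$D\to0$.*
2. *Some admissible rules have $\sup_{\mathcal P_\rho}R_{\rm val}\to0$.*
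3. *Some admissible rules have $\sup_{\mathcal P_\rho}B(R_{\rm grad}-R^*_{\rm grad})\to0$.*

*When these hold, KAE achieves both limits. The condition is $\eta/B=o(m^{-2/3})$ for $\rho=\infty$, and $\eta/B=o(m^{-1/2})$ for fixed finite $\rho$.*

**Theorem 4 (Suboptimality gap).**

*(a) On every problem in $\mathcal P_\rho$, KAE satisfies $R_{\rm pol}\le L^2\eta R^*_{\rm grad}+C\tau\mathcal E$.*

*(b) The constants and the problem in Theorem 3(b) can be chosen so that also $R_{\rm pol}\ge(1+c_d)R^*_{\rm pol}$.*

Part (a), like the policy result of Gong et al., is only an upper bound: below the threshold, estimating the values adds $o(\tau)$ to it. Part (b) compares the actual gaps of the two algorithms.

## 5 Conclusion

Under i.i.d. prompt sampling and the conditions of Section 4, no admissible baseline has the oracle property over a wider range of learning rates than KAE. The range is set by the speed at which noise can move a converged policy.

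The lower bounds use continuous completions and constructed objectives, and we make no claim that trained language models attain this speed. They do not cover the repeated-minibatch schedule in the experiments of Gong et al. They do give a reason to consider such schedules, since above the threshold a better baseline is not enough. Below the threshold, the exact error rate for rules that use completions is not determined here.

# Appendices

## A.1 Proofs

The supporting lemmas are proved in Section A.2 and do not use the theorems.

Let $\mathcal F_i$ contain the rule's random seed and everything before iteration $i$, and write $\mathbb E_i$ for the conditional expectation. Put
$$g_i=\nabla J(\theta_i),\qquad \zeta_i=\widehat g_i-g_i,\qquad \Delta_i=\Delta(\theta_i),\qquad \sigma=\min\{i:\Delta_i>2/L\}.$$
We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector. We use three published inequalities.

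- For martingale differences $d_j$ in a Hilbert space with $\sum_j\|d_j\|_\infty^2\le s^2$, we have $\mathbb P(\|\sum_jd_j\|\ge t)\le2e^{-t^2/(2s^2)}$ (Pinelis, 1994).
- For martingale differences in a Hilbert space, $\|\sum_jd_j\|_4^2\le9\sum_j\|d_j\|_4^2$ (Burkholder, 1988, followed by Minkowski's inequality).
- In spectral norm, pseudoinverses satisfy $\|M^+-N^+\|\le2\max\{\|M^+\|,\|N^+\|\}^2\|M-N\|$ (Wedin, 1973).

For Problems I and II, put $\epsilon=\sqrt\tau/\ell$ and $D_\ell=m\tau^2/\ell$. Let $\xi_{i,a}$ be the sign of $\Xi_1$ in sample $(i,a)$. Let $\bar V_{i,a}$ be the average of $\widehat V_{i,a}$ over all values of the $BG$ current signs, with everything else held fixed. In Problem I this is a function of the observed data. For a reward-only rule it equals $\widehat V_{i,a}$. Let $\beta_{i,a}$ be $(\bar V_{i,a}-1/2)/\delta$ clipped to $[-1,1]$, and define
$$U_i=\frac1{BG}\sum_a\xi_{i,a}(Z_{i,a}-\widehat V_{i,a}),\qquad \Gamma=\frac1T\sum_{i,a}\beta_{i,a}f_{X_{i,a}}(u_i/W).$$
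Thus $U_i$ is the noise that drives the motor, and $\Gamma$ measures how well the baseline correlates with the hidden signs.

### A.1.1 Proof of Theorem 1

(a) We have $\theta_{i+t}-\theta_i=\eta\sum_lg_l+\eta\sum_l\zeta_l$. Lemmas 1 and 2 and Burkholder's inequality give
$$\|\theta_{i+t}-\theta_i\|_4\le C(t\eta\sqrt\tau+\sqrt{t\eta\tau}).\tag{A.1}$$
This proves the claim when $\rho\ge\tau^{-1/2}$ or $t\eta\le1$. Assume that neither holds.

We need two standard consequences of Assumption 5 (Karimi et al., 2016; Rebjock and Boumal, 2023). First, along the gradient ascent flow from a point with $\Delta\le2/L$, the derivative of $\Delta$ is at most $-\|\nabla J\|\sqrt{\Delta/L}$. The flow therefore has length at most $2\sqrt{L\Delta}$ and ends at a maximizer. Second, expand Assumption 5 at a maximizer along an eigenvector of $-\nabla^2J$ with eigenvalue $\lambda\ge0$. This gives $\lambda^2\ge\lambda/(2L)$, so every nonzero eigenvalue is at least $1/(2L)$.

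Split $[i,i+t]$ into at most $2t\eta$ blocks $[s_k,s_{k+1}]$ of length at most $\lceil1/\eta\rceil$. On $\{\sigma>s_k\}$, let $p_k$ be the endpoint of the flow from $\theta_{s_k}$, let $M_k=-\nabla^2J(p_k)$, and let $\Pi_k$ project onto the kernel of $M_k$. Then $\|M_k^+\|\le2L$. Set $\Pi_k=0$ off this event.

For now, restrict all norms to the event $\{\sigma>n\}$. For $l$ in block $k$, Lemma 2 and (A.1) give
$$\|\theta_l-p_k\|_4\le C\sqrt\tau,\qquad \|p_{k+1}-p_k\|_4\le C\sqrt\tau.$$
Hence $g_l=-M_k(\theta_l-p_k)+h_{k,l}$ with $\|h_{k,l}\|_2\le C\rho\tau$. Since $\Pi_k+M_k^+M_k$ is the identity,
$$\theta_{s_{k+1}}-\theta_{s_k}=\eta\Pi_k\sum_l\zeta_l+M_k^+(g_{s_k}-g_{s_{k+1}})+\Big\{\eta\Pi_k\sum_lh_{k,l}+M_k^+(h_{k,s_{k+1}}-h_{k,s_k})\Big\},$$
where $s_k\le l<s_{k+1}$ in the sums. Now sum over $k$.

The first terms form a martingale with $L^2$ norm at most $C\sqrt{t\eta\tau}$. Each term in braces has $L^2$ norm at most $C\rho\tau$. Summation by parts turns the middle terms into two boundary terms of norm at most $C\sqrt\tau$, plus the terms $(M_{k+1}^+-M_k^+)g_{s_{k+1}}$. By Wedin's inequality, each of the latter has $L^2$ norm at most
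$$C\rho\,\|p_{k+1}-p_k\|_4\,\|g_{s_{k+1}}\|_4\le C\rho\tau.$$
As $t\eta>1$, the total is at most $C(\sqrt{t\eta\tau}+t\eta\tau\rho)$.

Finally, $\|\theta_{i+t}-\theta_i\|\le L\eta n$ always. By Lemma 2, the event $\{\sigma\le n\}$ adds at most $Cn^{-2}\le C\tau$ to the second moment.

(b) Take any instance of Problem I with $\ell=\max\{1/\rho,\kappa_0\sqrt\tau\}$, where $\kappa_0$ is the constant of Lemma 4. Then $\bar\rho/\kappa_0\le1/\ell\le\bar\rho$, and Lemmas 3 and 4 give the claim. ∎

### A.1.2 Proof of Theorem 2

**(a)** Put $N=1/\mathcal E$. Since $R_{\rm val}\le1$, we may assume that $N$ exceeds a large constant. Then $N\le wB/m\le2N$ and $\sum_{t=1}^wK(t/w)\ge w/2$.

Fix $i\ge\tau^{-2}+w$, and let $\mathbf 1_j(x)$ indicate that $x$ is in minibatch $j$. The historical weight
$$\mu(x)=G\sum_{t=1}^wK(t/w)\mathbf 1_{i-t}(x)$$
has mean at least $N/2$ and variance at most $CN$. So $\mathbb P(\mu(x)<N/4)\le C/N$.

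On the complementary event, split the estimation error into three parts.

- The current samples contribute at most $C/N$ in absolute value.
- The weighted past residuals $Z_{j,a'}-V_{j,a'}$ form a martingale with second moment at most $CN$. After normalization their mean square is at most $C/N$.
- By Jensen's inequality, the remaining drift term has square at most $CN^{-1}\sum_{t=1}^w\mathbf 1_{i-t}(x)\|\theta_i-\theta_{i-t}\|^2$.

The indicators and the iterates are dependent. However, the current prompt is uniform given $\mathcal F_i$, and $m^{-1}\sum_x\mathbf 1_j(x)=B/m$ on every sample path. Averaging over $x$ and applying Theorem 1(a) gives
$$\mathbb E(\widehat V_{i,a}-V_{i,a})^2\le\frac CN+\frac Cw\sum_{t=1}^w\mathbb E\|\theta_i-\theta_{i-t}\|^2\le C\Big(\frac1N+Nm\tau^2+N^2D^2\Big)\le C\mathcal E.$$
The earlier iterations contribute at most $C(\tau^{-2}+w)/n\le C(\tau+\sqrt m\,\tau^2)\le C\mathcal E$.

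**(b)** Consider Problem I with any $\ell\in[\kappa_0\sqrt\tau,1]$. Draw the signs $\omega$ and the permutation $\varsigma$ independently and uniformly.

First replace each $\varsigma(Y_4)$ by a fresh uniform label that the rule does not see. The two experiments can be coupled to agree unless a label repeats, which has probability at most $T^2/N_0$. So $\mathbb E\Gamma$ changes by at most $2T^2/N_0$, and we take $N_0\ge256T^2$. The lemmas apply to the new experiment, by regarding the fresh label as a part of the completion that the rule ignores.

Let $\mathcal O$ contain the seed and all observed prompts, completions and rewards. It determines every $u_i$ and $\beta_{i,a}$. Compare its law given $\omega$ with its law when $\delta=0$. Only the conditional laws of the rewards differ, and each has Kullback–Leibler divergence at most $\delta^2/(\frac14\cdot\frac34)$. By the chain rule, the mutual information satisfies $\mathrm I(\omega;\mathcal O)\le6T\delta^2$.

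For any $W\ge\ell$, Lemma 4 gives
$$\mathbb Ee^{-|u_{i+t}-u_i|/W}\le C\min\Big\{1,\Big(\frac{W\ell}{t\eta\tau}\Big)^2\Big\}.\tag{A.2}$$
The sum of the right side over $t\ge1$ is at most $CW\ell/(\eta\tau)=C(m/B)W/D_\ell$. Lemma 5 with $\bar u_i=u_i$ and $W=1$ now yields
$$\mathbb E\Gamma\le C\delta\sqrt{1+1/D_\ell}.$$
We can therefore choose a rational $\delta\le1/8$ with
$$\delta^2\ge c\min\{1,D_\ell\}\tag{A.3}$$
and $\mathbb E\Gamma\le1/128$. In the original experiment, some fixed $(\omega,\varsigma)$ then has $\mathbb E\Gamma\le1/64$.

Moreover, $\delta/\tau\ge c\min\{1/\tau,\sqrt m\}$, which is large for suitable $\eta_0$ and $m_0$. Lemma 6 gives $R_{\rm val}\ge\delta^2/64$. Taking $\ell=\max\{1/\rho,\kappa_0\sqrt\tau\}$ places the problem in $\mathcal P_\rho$ and gives $D_\ell\ge D/\kappa_0$.

**(c)** Now $D=m\tau^{3/2}$. Use Problem II with uniform signs and
$$\ell=\kappa_0\sqrt\tau,\qquad W=\delta=b\min\{1,D\}^{1/3},$$
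where $b\le1/8$ is a constant to be chosen. The constants $C$ below do not depend on $b$. Once $b$ is fixed, suitable $m_0$ and $\eta_0$ ensure $b\delta\ge\ell\ge\sqrt\tau$.

Let $\mathcal D$ contain the seed, prompts and rewards. Compare its law with the law in which all rewards are fair coins. The divergence of $\mathrm{Bernoulli}(p)$ from a fair coin is at most $4(p-1/2)^2$. The chain rule, Jensen's inequality and Lemma 2 give
$$\mathrm I(\omega;\mathcal D)\le4\sum_{i,a}\mathbb E(V_{i,a}-\tfrac12)^2\le CT\delta^2.$$

The path $u_i$ is not determined by $\mathcal D$, so we add a coarse version of it. Let $t_0=\lceil b\delta/(\eta\sqrt\tau)\rceil$. Define $\bar u_i$ by rounding $u_{t_0\lfloor i/t_0\rfloor}$ down to a multiple of $b\delta$. By Theorem 1(a), a displacement over at most $t_0$ steps has $L^2$ norm at most $Cb\delta$. Since $|f_x'|\le8$, replacing $u_i$ by $\bar u_i$ changes $\mathbb E\Gamma$ by at most $Cb$.

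The sequence $\bar u/(b\delta)$ starts at zero and is described by at most $n/t_0$ integer increments. Each has bounded second moment, and hence bounded entropy. The entropy of $\bar u$ is thus at most
$$Cn/t_0\le CT\tau^{3/2}/(b\delta)\le CT\delta^2.$$
Consequently $\mathcal O=(\mathcal D,\bar u)$ satisfies $\mathrm I(\omega;\mathcal O)\le CT\delta^2$.

If $j-i\ge2t_0$, the grid times defining $\bar u_i$ and $\bar u_j$ differ by at least $(j-i)/2$. By (A.2),
$$\sum_{j>i}\mathbb Ee^{-|\bar u_j-\bar u_i|/W}\le2t_0+\frac{CW\ell}{\eta\tau}\le\frac{Cm\delta}{BD}.$$
Lemma 5 gives $\mathbb E\Gamma\le Cb+C\delta\sqrt{1+\delta/D}\le Cb$. Choose $b$ to make this at most $1/64$. For some fixed $\omega$, Lemma 6 then gives $R_{\rm val}\ge\delta^2/64=c\min\{1,m^{2/3}\tau\}$. ∎

### A.1.3 Proof of Theorem 3

We have $\widehat g_i-\widehat g_i^*=-(BG)^{-1}\sum_a(\widehat V_{i,a}-V_{i,a})S_{i,a}$. Condition on $\mathcal F_i$, the prompts, and all samples other than $a$. This fixes $\widehat V_{i,a}-V_{i,a}$. The conditional mean of $S_{i,a}^\top(\widehat g_i^*-g_i)$ is zero, by the score identity and Assumption 4. Hence, for every admissible rule,
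$$R_{\rm grad}-R^*_{\rm grad}=\frac1n\sum_i\mathbb E\|\widehat g_i-\widehat g_i^*\|^2.\tag{A.4}$$

(a) For KAE, the contributions of different groups to $\widehat g_i-\widehat g_i^*$ are independent and centered given $\mathcal F_i$ and the prompts. Jensen's inequality within each group bounds (A.4) by $L^2R_{\rm val}/B$. Now apply Theorem 2(a).

(b) Take the problem constructed for Theorem 2(b), with $\ell=\max\{1/\rho,\kappa\sqrt\tau\}$. Here $\kappa\ge\kappa_0$ is a constant depending on $d,L,G$, which is fixed in Section A.1.5. For small $\eta_d$ we have $\ell\le1$. By (A.3),
$$\delta^2\ge c\min\{1,d\}/\kappa.\tag{A.5}$$
Keep only the $v_1$ coordinate in (A.4). Lemmas 2, 3(c) and 6 give
$$B(R_{\rm grad}-R^*_{\rm grad})\ge\frac{\delta^2}{128G}-C\tau.$$
Lemma 1 gives $BR^*_{\rm grad}\le C$. Both claims follow for small $\eta_d$. ∎

### A.1.4 Proof of Corollary 2

If $D\to0$, then $\mathcal E\le\max\{D^{2/3},D^{1/2}\}\to0$, and Theorems 2(a) and 3(a) apply. Otherwise $D\ge d>0$ along a subsequence. There $m\ge d\tau^{-3/2}\to\infty$, and Theorems 2(b) and 3(b) apply. ∎

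### A.1.5 Proof of Theorem 4

(a) For $L\eta\le1$, smoothness gives
$$\mathbb E\Delta_{i+1}\le\mathbb E\Delta_i-\tfrac\eta2\mathbb E\|g_i\|^2+\tfrac{L\eta^2}2\mathbb E\|\zeta_i\|^2.$$
Sum over $i$ and use $\Delta_i\le L\|g_i\|^2$ on $\{\sigma>i\}$. This yields
$$R_{\rm pol}\le L^2\eta R_{\rm grad}+\frac{2L}{n\eta}+\mathbb P(\sigma\le n)\le L^2\eta R_{\rm grad}+C\tau^2.$$
Theorem 3(a) and $\tau\le\mathcal E$ finish the proof.

(b) Use the problem of Section A.1.3, under either the given rule or the oracle. On $\{\sigma>i\}$,
$$\mathbb E_i\|v_{i+1}\|^2-\|v_i\|^2=-2\eta\,v_i^\top\nabla_vH+\eta^2\|\nabla_vH\|^2+\eta^2\mathbb E_i\|U_ie_1+\widetilde\zeta_i\|^2,$$
with $\widetilde\zeta_i$ as in Lemma 3(c). On the same event $H=\Delta_i$ and
$$|v_i^\top\nabla_vH-2H|=\ell^2\,|1-(1+Q)e^{-Q}|\le\ell^2Q^2/2\le C\Delta_i^2/\ell^2.$$
By Lemmas 1–3, the expected increment on this event is therefore
$$\mathbb E\big[(-4\eta\Delta_i+\eta^2U_i^2)\mathbf 1\{\sigma>i\}\big]+O\big(\eta\tau(\epsilon^2+\sqrt\eta)\big).$$
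These increments sum to $\mathbb E\|v_{n\wedge\sigma}\|^2\le C$. Divide by $4n\eta$, use $1/(n\eta)\le\tau^2$, and remove the indicators by Lemma 2. We obtain
$$R_{\rm pol}=\frac\tau4\Big\{\frac Bn\sum_i\mathbb EU_i^2+O(\kappa^{-2}+\sqrt\eta)\Big\}.\tag{A.6}$$

For the given rule, Lemmas 3(c) and 6 show that
$$\frac Bn\sum_i\mathbb EU_i^2\ge\frac1G\Big(\frac14-\frac{\delta^2}{32}-C\tau\Big).$$
Along the oracle's run, the same quantity equals $1/G$ times the average of $\mathbb E[V_{i,a}(1-V_{i,a})]$. By (2) and Lemmas 2 and 3(b), it is at most
$$\frac1G\Big(\frac14-\frac{\delta^2}{16}+C\tau\Big).$$
Combining these bounds with (A.5) and (A.6) gives
$$R_{\rm pol}-R^*_{\rm pol}\ge\tau\Big\{\frac{c\min\{1,d\}}\kappa-\frac C{\kappa^2}-C\sqrt\eta\Big\}.$$
The constants do not depend on $\kappa$. Choose $\kappa$ large and then $\eta_d$ small, so that the term in braces exceeds a positive constant. Since $R^*_{\rm pol}\le C\tau$ by Lemma 2, the claim follows. ∎

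## A.2 Lemmas

Lemmas 1–4 hold for every admissible rule and for the oracle. Their constants do not depend on $\ell,\delta,\omega,\varsigma$ or $N_0$.

**Lemma 1 (Gradient noise).** *Under Assumptions 1 and 2, $\mathbb E_i\zeta_i=0$. For $1\le k\le4$, $0\le s\le c$ and any $\mathcal F_i$-measurable vector $h$,*
$$\mathbb E_i\|\zeta_i\|^k\le CB^{-k/2},\qquad \mathbb E_ie^{sB\|\zeta_i\|^2}\le e^{Cs},\qquad \mathbb E_ie^{h^\top\zeta_i}\le e^{C\|h\|^2/B}.$$
*The same bounds hold for the centered sum if the score is replaced by any bounded function of the sample that has mean zero given the prompt.*

*Proof.* By the leave-one-out property, the mean of $\widehat g_i$ given the prompts is the minibatch average of $\mathbb E(ZS\mid x)$. Hence $\mathbb E_i\zeta_i=0$.

Form the Doob martingale that reveals the $B$ prompts one at a time, and then the $B$ groups. Revealing a prompt moves it by at most $2L/B$. The groups are conditionally independent, and by stability, replacing one changes $\widehat g_i$ by at most $(2L+L^2)/B$. So there are $2B$ increments, each of norm at most $C/B$.

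Integrating Pinelis's tail bound gives the moment bounds and $\mathbb E_ie^{cB\|\zeta_i\|^2}\le C$. Jensen's inequality then gives the second bound. The third is Hoeffding's lemma applied to each increment. Only boundedness and centering of the score were used for these bounds. ∎

**Lemma 2 (Confinement).** *For a problem in $\mathcal P_\infty$, under (3), $\mathbb P(\sigma\le n)\le Cn^{-4}$. Moreover, $\mathbb E\Delta_i^2+\mathbb E\|g_i\|^4\le C\tau^2$ for $\tau^{-2}\le i\le n$, and for all $i\le n$ if $\Delta_0=0$.*

*Proof.* Smoothness gives
$$\Delta_{i+1}\le\Delta_i-\eta\|g_i\|^2-\eta g_i^\top\zeta_i+L\eta^2(\|g_i\|^2+\|\zeta_i\|^2).$$
Let $\psi_i=\lambda\Delta_i/\tau$ for a small constant $\lambda$. On $\{\sigma>i\}$, the Cauchy–Schwarz inequality, Lemma 1 and Assumption 5 give
$$\log\mathbb E_ie^{\psi_{i+1}}\le\psi_i-\lambda B(1-L\eta-C\lambda)\|g_i\|^2+C\eta\le(1-c\eta)\psi_i+C\eta.$$
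Set $\Psi_i=\mathbb E[e^{\psi_i}\mathbf 1\{\sigma\ge i\}]$. Jensen's inequality gives $\Psi_{i+1}\le e^{C\eta}\Psi_i^{1-c\eta}$. Thus $\log\Psi_i\le(1-c\eta)^i\psi_0+C$, where $\psi_0\le\lambda/(L\tau)$.

It follows that $\mathbb P(\sigma=i)\le\Psi_ie^{-2\lambda/(L\tau)}\le Ce^{-\lambda/(L\tau)}$. Taking $c_0=\lambda/(5L)$ proves the first claim. In the stated ranges $\Psi_i\le C$, so $\mathbb E\Delta_i^2\le C\tau^2+\mathbb P(\sigma<i)\le C\tau^2$. Finally, smoothness implies $\|g_i\|^2\le2L\Delta_i$. ∎

**Lemma 3 (The hard problems).** *Let $L\ge L_0$, $m\ge4$ and $1/\rho\le\ell\le1$.*

*(a) Problems I and II have the values (2) and belong to $\mathcal P_\rho$. Where $\Delta\le2/L$, we have $\Delta=H\ge\|v\|^2/2$ and $\nabla J=-\nabla H$.*

*(b) For all $t$, $|f_x(t)|\le1$, $|f_x'(t)|\le8$ and $m^{-1}\sum_xf_x(t)^2\ge1/16$.*

*(c) The $v$-part of $\zeta_i$ is $U_ie_1+\widetilde\zeta_i$, where $e_1=(1,0)^\top$ and $\mathbb E_i\|\widetilde\zeta_i\|^2\le C\|g_i\|^2/B$. If $U_i^*$ denotes $U_i$ with the oracle baseline, then*
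$$\mathbb E_iU_i^2\ge\frac{\sum_a\mathbb E_i(Z_{i,a}-\bar V_{i,a})^2}{(BG)^2}\ge\frac3{16BG},\qquad \mathbb E_i(U_i-U_i^*)^2\ge\frac{\sum_a\mathbb E_i(\bar V_{i,a}-V_{i,a})^2}{(BG)^2}.$$

*Proof.* We begin with (b). The first two bounds follow from the Laplace density and its derivative. Every $t$ is at distance at least $1/4$ from the cell boundaries of one of the two grids. For that grid, $t+\Xi/8$ stays in the cell of $t$ with probability at least $1-e^{-2}>3/4$, so $|f_x(t)|\ge1/2$. This applies to $2\lfloor m/4\rfloor\ge m/4$ prompts.

(a) The values follow from $\mathbb P(t+\Xi>0)=\Lambda(t)$. Since $Q\ge\|z\|^2$, all derivatives of $e^{-Q}$ are bounded. Also $z^\top\nabla_zF=\|z\|^2+Qe^{-Q}\ge\|z\|^2$. With absolute constants, therefore,
$$\tfrac12\|v\|^2\le H\le C\|v\|^2,\quad \|v\|\le\|\nabla H\|\le C\|v\|,\quad \|\nabla^2H\|\le C,\quad \|\nabla^3H\|\le C/\ell.$$
The derivatives of $\chi(H)$ vanish when $\|v\|>1/2$. For $L_0\ge32$, the bound $\Delta\le2/L$ forces $H\le1/16$, where $\chi$ is the identity. Together with (b), these facts give Assumptions 3 and 5 and the Hessian condition for a large absolute $L_0$.

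The score is a sum of the signs of the $\Xi_j$ multiplied by bounded deterministic vectors, which gives Assumption 2. Thus $\|S\|^2$ is a constant plus a linear combination of products of two distinct signs. Each such product is orthogonal to every function of a single $\Xi_j$. In both problems, the mean of $Z$ given the $\Xi_j$ is a sum of such functions. Assumption 4 follows.

(c) The $v$-part of the score is $\operatorname{sign}(\Xi_1)e_1+\operatorname{sign}(\Xi_2)\lambda_x(\theta)\nabla_vJ$ with $0\le\lambda_x\le8$. Lemma 1 gives the bound on $\widetilde\zeta_i$.

Now condition on $\mathcal F_i$ and on everything in iteration $i$ except the signs $\xi_{i,a}$. These remain independent and fair, because rewards do not depend on $Y_1$. Since $\widehat V_{i,a'}$ does not depend on $\xi_{i,a'}$, the conditional mean of $\xi_{i,a}U_i$ is $(Z_{i,a}-\bar V_{i,a})/(BG)$. Bessel's inequality gives the first bound, and the same argument applies to $U_i-U_i^*$. Finally, $\bar V_{i,a}$ does not use sample $a$, so
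$$\mathbb E_i(Z_{i,a}-\bar V_{i,a})^2=\mathbb E_i[V_{i,a}(1-V_{i,a})]+\mathbb E_i(\bar V_{i,a}-V_{i,a})^2\ge\tfrac3{16}.\tag{A.7}$$
∎

**Lemma 4 (The motor).** *There is $\kappa_0\ge1$, depending only on $L$ and $G$, with the following property. In Problems I and II with $\kappa_0\sqrt\tau\le\ell\le1$, for $0\le i<i+t\le n$,*
$$\mathbb P\Big(u_{i+t}-u_i<\frac{c\,t\eta\tau}\ell\Big)\le C\Big(\frac{\ell^2}{t\eta\tau}\Big)^2.$$

*Proof. Step 1: a corrected position.* Define
$$P(\phi)=-\frac{A_0'+\det(A_0)\,A_0^{-1}A_0'A_0^{-1}}{2\operatorname{tr}A_0}.$$
The Cayley–Hamilton identity $A_0+\det(A_0)A_0^{-1}=\operatorname{tr}(A_0)I_2$ gives $AP+PA=-A'$. By (1),
$$P_{11}=\frac{\alpha_3\alpha_2'-\alpha_1'}{2\operatorname{tr}A_0}\ge\frac1{64}.$$
Let $\gamma=1/128$, $\widetilde P=P-\gamma I_2$ and $\Phi_0(\phi,z)=\phi+\frac12e^{-\|z\|^2}z^\top\widetilde Pz$. For $\|z\|\le1$,
$$\nabla\Phi_0^\top\nabla F=\tfrac12z^\top A'z+z^\top\widetilde PAz+O(\|z\|^4)=-\gamma z^\top Az+O(\|z\|^4).$$
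The left side is bounded globally. It is therefore at most $-2\gamma\|z\|^2+C_1\min\{\|z\|^4,\|z\|^2\}$ everywhere, for an absolute constant $C_1$.

Set $\Phi=\Phi_0-C_1(\|z\|^2-1+e^{-\|z\|^2})$. Using $z^\top\nabla_zF\ge\|z\|^2$ and $2(1-e^{-s})\ge\min\{s,1\}$, we obtain
$$\nabla\Phi^\top\nabla F\le-2\gamma\|z\|^2,\qquad \nabla^2\Phi(\phi,0)=\operatorname{diag}(0,\widetilde P),\qquad \widetilde P_{11}\ge\gamma.$$
The second and third derivatives of $\Phi$ are bounded. Also $\|\nabla\Phi\|\le C(1+\|z\|)$ and $|\Phi-\phi|\le C\|z\|^2$.

*Step 2: positive drift.* Write $(\phi_l,z_l)=\theta_l/\ell$, $\Phi_l=\Phi(\phi_l,z_l)$ and $\nu=\eta\zeta_l/\ell$. On $\{\sigma>l\}$, the rescaled step is $-\eta\nabla F+\nu$. Lemma 1 gives $\mathbb E_l\|\nu\|^k\le C(\sqrt\eta\,\epsilon)^k$ for $k\le4$. By Taylor's theorem,
$$\Phi_{l+1}-\Phi_l=-\eta\nabla\Phi^\top\nabla F+\nabla\Phi^\top\nu+\tfrac12\nu^\top\nabla^2\Phi(\phi_l,0)\nu+O\big(\eta\|z_l\|\|\nu\|+\eta^2\|z_l\|^2+\|z_l\|\|\nu\|^2+\|\nu\|^3\big).$$
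By Lemma 3(c) and $\|g_l\|\le C\|z_l\|$, the quadratic term has conditional mean at least $\eta\epsilon^2(c-C\|z_l\|)$. Hence
$$\mathbb E_l\Phi_{l+1}-\Phi_l\ge\eta\big\{2\gamma\|z_l\|^2+c\epsilon^2-C(\sqrt\eta+\epsilon)(\|z_l\|^2+\epsilon^2)\big\}.$$
Since $\epsilon\le1/\kappa_0$, this is at least $c_1\eta\epsilon^2$ for some $c_1>0$, once $\kappa_0$ is large and $\eta_0$ is small.

*Step 3: fluctuations.* Lemmas 2 and 3(a) give $\mathbb E[\|z_l\|^4\mathbf 1\{\sigma>l\}]\le C$. Adding $\nu$ to the deterministic step changes $\Phi$ by at most $C(1+\|z_l\|+\|\nu\|)\|\nu\|$. The exponential bound in Lemma 1 controls all moments of $\nu$. So the martingale differences $\mathbf 1\{\sigma>l\}(\Phi_{l+1}-\mathbb E_l\Phi_{l+1})$ have $L^4$ norm at most $C\sqrt\eta\,\epsilon$.

Let $\mathcal M$ be their sum over $i\le l<i+t$, and put $s=t\eta\epsilon^2\le n$. Burkholder's inequality gives $\mathbb E\mathcal M^4\le Cs^2$. On $\{\sigma>n\}$,
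$$\phi_{i+t}-\phi_i\ge c_1s+\mathcal M-C\|z_i\|^2-C\|z_{i+t}\|^2.$$
Markov's inequality and $\mathbb P(\sigma\le n)\le Cn^{-4}$ yield $\mathbb P(\phi_{i+t}-\phi_i<c_1s/2)\le C/s^2$. Multiplying the displacement by $\ell$ gives the claim. ∎

**Lemma 5 (Information and correlation).** *Let the signs $\omega$ be independent and uniform, and include them in $\mathcal F_0$. Let $\bar u_i$ be $\mathcal F_i$-measurable, and suppose $\mathcal O$ determines all $X_{i,a}$, $\beta_{i,a}$ and $\bar u_i$. Then*
$$\frac1T\,\mathbb E\sum_{i,a}\beta_{i,a}f_{X_{i,a}}(\bar u_i/W)\le C\Big[\frac{\mathrm I(\omega;\mathcal O)}T\Big(1+\frac Bm\max_i\sum_{i<j<n}\mathbb Ee^{-|\bar u_j-\bar u_i|/W}\Big)\Big]^{1/2}.$$

*Proof.* Enumerate the signs as $\omega^{(k)}$. By (2), the sum on the left equals $\sum_k\omega^{(k)}b_k$, where the $b_k$ are functions of $\mathcal O$ and $\sum_k|b_k|\le T$. If $\omega$ and $\mathcal O$ were independent, then $\exp(\lambda\sum_k\omega^{(k)}b_k-\frac{\lambda^2}2\sum_kb_k^2)$ would have mean at most one. The Donsker–Varadhan variational formula therefore gives
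$$\lambda\,\mathbb E\sum_k\omega^{(k)}b_k\le\mathrm I(\omega;\mathcal O)+\frac{\lambda^2}2\mathbb E\sum_kb_k^2.$$
Optimizing over $\lambda>0$ bounds the expected sum by $[2\,\mathrm I(\omega;\mathcal O)\,\mathbb E\sum_kb_k^2]^{1/2}$.

Expand $\sum_kb_k^2$ over ordered pairs of samples. Two samples contribute only if their prompts belong to the same pair. If they occur at iterations $i$ and $j$, their contribution is at most the probability that $\bar u_i/W+\Xi_1/8$ and $\bar u_j/W+\Xi_2/8$ share a cell, for fresh Laplace variables $\Xi_1,\Xi_2$. This is at most $4e^{-|\bar u_j-\bar u_i|/W}$.

A sample at iteration $i$ has at most $2G$ such partners in its own iteration. Given $\mathcal F_j$, it has at most $2BG/m$ expected partners at iteration $j>i$, and the exponential weight is $\mathcal F_j$-measurable. Summing proves the lemma. ∎

**Lemma 6 (Consequences of small correlation).** *Fix an instance of Problem I or II with $\mathbb E\Gamma\le1/64$ and with $\delta/\tau$ above a sufficiently large constant. Then*
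$$R_{\rm val}\ge\frac1T\sum_{i,a}\mathbb E(\bar V_{i,a}-V_{i,a})^2\ge\frac{\delta^2}{64},\qquad \frac1T\sum_{i,a}\mathbb E(Z_{i,a}-\bar V_{i,a})^2\ge\frac14-\frac{\delta^2}{32}-C\tau.$$

*Proof.* The first inequality is Jensen's. Drop the indices and write $V=1/2-\Delta+\delta f$. Clipping can only move a number closer to $f\in[-1,1]$, so $|\bar V-V|\ge\delta|\beta-f|-\Delta$. Hence
$$(\bar V-V)^2\ge\delta^2(f^2-2\beta f)-4\delta\Delta.\tag{A.8}$$
The current prompt is uniform given $\mathcal F_i$. By Lemmas 2 and 3(b), the expected average of the right side is at least $\delta^2/32-C\delta\tau\ge\delta^2/64$.

For the last claim, substitute (A.8) and $V(1-V)=1/4-\delta^2f^2+O(\Delta)$ into (A.7). The terms in $f^2$ cancel, which leaves the lower bound $1/4-2\delta^2\mathbb E\Gamma-C\tau$. ∎
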